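# A SHORT PROOF OF EXACT SEPARATION OF EIGENVALUES OF LARGE DIMENSIONAL SAMPLE COVARIANCE MATRICES

Claude

*Autonomous unpublished manuscript*

Let $B_n=(1/N)T_n^{1/2}X_nX_n^*T_n^{1/2}$, where $X_n$ is the $n\times N$ corner of an array of i.i.d. standardized complex variables with finite fourth moment, $n/N\to c>0$, and the nonrandom matrices $T_n\ge0$ have bounded norms and convergent spectral distributions. Bai and Silverstein determined the almost sure number of eigenvalues of $B_n$ on each side of an interval of the positive axis that stays away from the supports of the deterministic approximations to the spectrum. We give a short proof of their theorem under the original assumptions. The columns of $X_n$ are introduced one at a time, and the signature of a Hermitian matrix is followed by means of three traces of powers of its inverse. The absence of eigenvalues in the interval, on which the original proof rests, is not used and comes out as a consequence.

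*AMS subject classifications.* Primary 60B20; secondary 60F15.

*Key words and phrases.* Random matrix, exact separation, rank-one update, barrier method, Stieltjes transform.

## 1. Introduction.

The purpose of this paper is to give a direct proof of the exact separation theorem of Bai and Silverstein (1999), cited below as BS (1999). For a nonnegative definite matrix $A$, let $F^A$ be the empirical distribution of its eigenvalues and $\lambda_j^A$ the $j$th largest of them. We set $\lambda_0^A=\infty$, and $\lambda_j^A=0$ when $j$ exceeds the order of $A$. The model is as follows.

(a) The complex variables $X_{ij}$, $i,j\ge1$, are i.i.d., with $\mathsf EX_{11}=0$, $\mathsf E|X_{11}|^2=1$ and $\mathsf E|X_{11}|^4<\infty$.

(b) The sample size $N=N(n)$ satisfies $c_n\equiv n/N\to c>0$.

(c) The matrices $T_n$ are $n\times n$, nonrandom and nonnegative definite, and $H_n\equiv F^{T_n}$ converges weakly to a distribution $H$.

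(d) The spectral norms $\|T_n\|$ are bounded.

(e) With $X_n=(X_{ij})_{i\le n,\,j\le N}$ and any Hermitian square root $T_n^{1/2}$, we put $B_n=(1/N)T_n^{1/2}X_nX_n^*T_n^{1/2}$ and $\underline B_n=(1/N)X_n^*T_nX_n$.

The matrices $B_n$ and $\underline B_n$ have the same nonzero eigenvalues. Their global behavior is described by the following classical result.

**LEMMA 1.1** [Marčenko and Pastur (1967), Silverstein (1995), Silverstein and Choi (1995)]. *For each $c>0$ and each probability distribution $H$ on $[0,\infty)$ there is a probability distribution $F^{c,H}$ on $[0,\infty)$ whose Stieltjes transform $m_{c,H}(z)=\int(\lambda-z)^{-1}dF^{c,H}(\lambda)$ is, for $\operatorname{Im}z>0$, the unique solution in the upper half plane of*
$$z=z_{c,H}(m)\equiv-\frac1m+c\int\frac{t}{1+tm}\,dH(t).\tag{1.1}$$
*Under* (a)–(e), *$F^{c_n,H_n}\to F^{c,H}$ weakly, and $F^{\underline B_n}\to F^{c,H}$ weakly with probability 1.*

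The integral also defines $m_{c,H}(x)$ for real $x$ off the support. The last assumption specifies the gap.

(f) The interval $[a,b]$, $a>0$, is contained in a fixed open interval that is disjoint from the support of $F^{c_n,H_n}$ for all large $n$.

We can now state the theorem to be proved.

**THEOREM 1.1** [Theorem 1.2 of BS (1999)]. *Assume* (a)–(e), *and let $x_0$ be the left endpoint of the support of $F^{c,H}$.*

(i) *If $c[1-H(0)]>1$, then $x_0=\max_{m>0}z_{c,H}(m)>0$, and $\lambda_N^{B_n}\to x_0$ almost surely.*

(ii) *Assume also* (f), *and that either $c[1-H(0)]\le1$ or $[a,b]\not\subset[0,x_0]$. Then $m_{c,H}(b)<0$, for all large $n$ there is an integer $i_n\ge0$ with*
$$\lambda_{i_n}^{T_n}>-1/m_{c,H}(b)\quad\text{and}\quad\lambda_{i_n+1}^{T_n}<-1/m_{c,H}(a),\tag{1.2}$$
*and*
$$\mathsf P\big(\lambda_{i_n}^{B_n}>b\text{ and }\lambda_{i_n+1}^{B_n}<a\text{ for all large }n\big)=1.$$

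The original proof has two stages. Bai and Silverstein (1998) show that $[a,b]$ eventually contains no eigenvalue, by estimating Stieltjes transforms near the real axis. BS (1999) then append blocks of columns to $X_n$ until $c$ is small enough for the limits of the extreme eigenvalues [Bai and Yin (1993)] to decide the count.

The later proofs known to us, for this model and related ones, also begin by excluding eigenvalues from the gap. The count is then obtained by interpolation [Capitaine, Donati-Martin and Féral (2009), Capitaine (2014), Knowles and Yin (2017), Bai, Hu, Silverstein and Zhou (2023)] or, for Gaussian entries, by a contour integral [Loubaton and Vallet (2011)].

Here a single induction replaces both stages. To describe it, suppose $T_n$ is invertible, take $x$ in the gap, and let $\tau=-1/m_{c_n,H_n}(x)$. The signatures of
$$\tau T_n^{-1}-I\qquad\text{and}\qquad\tau T_n^{-1}-\frac{\tau}{xN}X_nX_n^*$$
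record how $\tau$ divides the spectrum of $T_n$ and how $x$ divides that of $B_n$. We pass from the first matrix to the second in $N$ steps, each of which adds $N^{-1}I$ and one rank-one term. Along the way we follow the normalized traces of three powers of the inverse.

The trace of the first power hardly moves, and this determines whether a step changes the sign of the determinant. The trace of the second power is controlled by the equation $h'=h^2$. Its solution stays finite through time 1 precisely when $h(0)<1$, which is the familiar condition $z'_{c_n,H_n}(-1/\tau)>0$ for a gap. The trace of the fourth power keeps individual eigenvalues away from 0.

The closest earlier argument is the barrier method of Batson, Spielman and Srivastava (2012), as adapted to random vectors by Srivastava and Vershynin (2013) and Chafaï and Tikhomirov (2018). The latter obtain the limits in probability of the extreme eigenvalues when $T_n=I$, and ask whether the method extends to other population covariances. In those papers the barrier lies to one side of the whole spectrum, whereas ours may lie inside it.

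Other ideas are borrowed as well. Adding rank-one terms successively and following a characteristic goes back to Marčenko and Pastur (1967). Characteristics are combined with martingale estimates in von Soosten and Warzel (2019) and Adhikari and Huang (2020). Higher powers of a resolvent serve as potentials in Lee and Sun (2018), and $T_n^{-1}$ enters in a similar way in the linearization of Knowles and Yin (2017).

Apart from Lemma 1.1 and elementary facts, we use only the next two results. The symbol $\|\cdot\|_p$ denotes the $L^p$ norm.

**LEMMA 1.2** [Burkholder (1973), combined with Minkowski's inequality]. *For $p\ge2$ there is a constant $K_p$ such that every complex martingale difference sequence satisfies $\|\sum_kd_k\|_p^2\le K_p\sum_k\|d_k\|_p^2$.*

**LEMMA 1.3** [Yin, Bai and Krishnaiah (1988), applied to real and imaginary parts]. *Let $Z_n$ be the $n\times N$ corner of an array of i.i.d. centered complex variables with finite fourth moment. Under* (b), *almost surely*
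$$\limsup_nN^{-1/2}\|Z_n\|\le2(1+\sqrt c)\,\|Z_{11}\|_2 .$$

Lemma 1.3 serves only to truncate the entries, and the value of its constant is immaterial.

Section 2 contains the induction. Section 3 applies it to $B_n$, and Sections 4 and 5 deduce the two parts of the theorem.

## 2. Signature under rank-one updates.

Write $\langle M\rangle=N^{-1}\operatorname{tr}M$, whatever the order of $M$. For Hermitian $A$, let $\nu(A)$ be the number of negative eigenvalues. In this section the constants $C$, $C_1$ and those implied by $O(\cdot)$ depend only on $\delta$ and $K$.

**LEMMA 2.1.** *Let $0<\delta<1$ and $K>0$. Let $y_1,\dots,y_N$ be independent random vectors in $\mathbb C^r$ such that, for every Hermitian $M$,*
$$\mathsf E\,y_k^*My_k=\langle M\rangle,\qquad\|y_k^*My_k-\langle M\rangle\|_{60}\le KN^{-1}(\operatorname{tr}M^2)^{1/2}.\tag{2.1}$$
*Let $D$ be a nonrandom invertible Hermitian $r\times r$ matrix with*
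$$\|D^{-1}\|\le K,\qquad\langle D^{-2}\rangle\le1-\delta,\qquad\kappa\equiv1+\langle D^{-1}\rangle\ne0 .$$
*Then with probability at least $1-CN^{-2}$ the matrix $A=D+I-\kappa^{-1}\sum_{k=1}^Ny_ky_k^*$ is invertible, and*
$$\nu(A)=\begin{cases}\nu(D),&\kappa>0,\\ \nu(D)-N,&\kappa<0.\end{cases}$$

PROOF. We may assume $N$ is large in terms of $\delta$ and $K$. Put $g=\langle D^{-1}\rangle$ and
$$A_k=D+\frac kNI-\frac1\kappa\sum_{l\le k}y_ly_l^*,\qquad0\le k\le N,$$
so that $A_0=D$ and $A_N=A$. On $[0,1]$ the function $\varphi(s)=[1+\delta-(1+\delta/2)s]^{-1}$ is convex, lies between $1/2$ and $2/\delta$, and satisfies $\varphi'=(1+\delta/2)\varphi^2$. Hence
$$\varphi(s+1/N)\ge\varphi(s)+N^{-1}\big(\varphi(s)^2+\delta/8\big),\qquad0\le s\le1-1/N.\tag{2.2}$$

Call $k$ *good* if $A_k$ is invertible and the numbers $h_j(k)=\langle A_k^{-j}\rangle$ satisfy
$$|h_1(k)-g|\le N^{-0.3},\qquad h_2(k)\le\varphi(k/N),\qquad h_4(k)\le N^{0.2}.\tag{2.3}$$
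The index 0 is good, since $1-\delta\le\varphi(0)$ and $h_4(0)\le K^2$. We will show that, outside an event of probability $O(N^{-2})$, every index is good.

*The shift.* Suppose $k-1$ is good, and abbreviate $G=A_{k-1}^{-1}$, $h_j=h_j(k-1)$. From $\|G\|^4\le Nh_4$ we get $\|G\|\le N^{0.3}$. Therefore
$$R=(A_{k-1}+N^{-1}I)^{-1}$$
exists, and each of its eigenvalues is the corresponding eigenvalue of $G$ multiplied by $1+O(N^{-0.7})$. In particular $\nu(R^{-1})=\nu(A_{k-1})$ and, with $\rho_j=\langle R^j\rangle$,
$$\|R\|\le2N^{0.3},\qquad\rho_2=h_2+O(N^{-0.7})=O(1),\qquad\rho_4\le2h_4.\tag{2.4}$$
We have $G-R=GR/N$ and $G=R(I-R/N)^{-1}$. The first identity, and the second together with the inequality $(1-s)^{-j}\ge1+js$ for $s<1$, give
$$N(h_1-\rho_1)=\rho_2+O(N^{-0.7}),\qquad N(h_j-\rho_j)\ge j\rho_{j+1}\quad(j=2,4).\tag{2.5}$$

*The exceptional event.* If $k-1$ is good, let
$$q_j=y_k^*R^jy_k,\qquad\xi_{k,j}=q_j-\rho_j,\qquad1\le j\le5.$$
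Otherwise let $\xi_{k,j}=0$. Both $R$ and the goodness of $k-1$ are determined by $y_1,\dots,y_{k-1}$. Thus, for each $j$, the $\xi_{k,j}$ are martingale differences.

By (2.3) and (2.4), $\operatorname{tr}R^2\le CN$, and $(\operatorname{tr}R^{2j})^{1/2}\le(\operatorname{tr}R^4)^{j/4}\le CN^{0.3j}$ for $2\le j\le5$. Applying (2.1) conditionally, we obtain
$$\|\xi_{k,1}\|_{60}\le CN^{-0.5},\qquad\|\xi_{k,j}\|_{60}\le CN^{0.3j-1}\quad(2\le j\le5).$$
Lemma 1.2 then gives $\|\sum_{l\le k}\xi_{l,j}\|_{60}\le CN$ for $j=4,5$.

Let $\Omega$ be the event that, for all $1\le k\le N$,
$$|\xi_{k,1}|,\,|\xi_{k,2}|\le N^{-0.35},\qquad|\xi_{k,3}|\le N^{-0.05},\qquad\Big|\sum_{l\le k}\xi_{l,j}\Big|\le N^{1.05}\quad(j=4,5).\tag{2.6}$$
In each of these $5N$ inequalities, the $L^{60}$ norm of the left side is at most $CN^{-0.05}$ times the right side. By Markov's inequality each fails with probability $O(N^{-3})$, so $\mathsf P(\Omega)\ge1-CN^{-2}$. The rest of the proof is deterministic and takes place on $\Omega$.

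*The rank-one term.* Put $e(k)=|h_1(k)-g|+N^{-0.35}$, and suppose $k-1$ is good. By (2.3)–(2.6),
$$|q_1-g|\le2e(k-1),\qquad q_2=h_2+O(N^{-0.35})=O(1),\qquad|q_3|\le(\rho_2\rho_4)^{1/2}+1\le CN^{0.1}.$$
Consequently $\beta=(\kappa-q_1)^{-1}=(1+g-q_1)^{-1}$ is well defined, and
$$|\beta-1|\le Ce(k-1)\le CN^{-0.3}.\tag{2.7}$$
Since $A_k=R^{-1}-\kappa^{-1}y_ky_k^*$, the rank-one formulas for the determinant and the inverse give
$$\det A_k=\frac{\det R^{-1}}{\kappa\beta},\qquad A_k^{-1}=R+\beta Ry_ky_k^*R.\tag{2.8}$$
Taking traces of powers of the second identity, we find
$$\begin{aligned}
N(h_1(k)-\rho_1)&=\beta q_2,\\
N(h_2(k)-\rho_2)&=2\beta q_3+\beta^2q_2^2,\\
N(h_4(k)-\rho_4)&=4\beta q_5+\beta^2(4q_2q_4+2q_3^2)+4\beta^3q_2^2q_3+\beta^4q_2^4 .
\end{aligned}$$

Now subtract (2.5), and note that $\beta q_j-\rho_j=(\beta-1)q_j+\xi_{k,j}$. The first two lines yield
$$N|h_1(k)-h_1|\le|(\beta-1)q_2+\xi_{k,2}|+CN^{-0.7}\le Ce(k-1),\tag{2.9}$$
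$$N(h_2(k)-h_2)\le2(\beta-1)q_3+2\xi_{k,3}+\beta^2q_2^2\le h_2^2+CN^{-0.05}.\tag{2.10}$$
In the third line we use $q_2=O(1)$, the Cauchy–Schwarz inequality $q_3^2\le q_2q_4$, and the bound $|(\beta-1)q_5|\le|\beta-1|\,\|R\|\,q_4\le Cq_4$. For a fixed constant $C_1$ this gives
$$N(h_4(k)-h_4)\le4\xi_{k,5}+C_1(1+q_4)\le4\xi_{k,5}+C_1\xi_{k,4}+C_1(1+2h_4).\tag{2.11}$$

*The induction.* Suppose $0,\dots,k-1$ are good, so that (2.8)–(2.11) hold at each of the steps $1,\dots,k$. In particular $A_k$ is invertible. By (2.9),
$$e(k)\le(1+C/N)^ke(0)\le CN^{-0.35}.$$
By (2.10) and (2.2), $h_2(k)\le\varphi(k/N)$. Summing (2.11) and using (2.6), we get
$$h_4(l)\le CN^{0.05}+\frac CN\sum_{i<l}h_4(i),\qquad l\le k,$$
and the discrete Gronwall inequality gives $h_4(k)\le CN^{0.05}$. For large $N$ these bounds imply (2.3), so $k$ is good. Hence all indices are good.

*The count.* By interlacing, the rank-one change from $R^{-1}$ to $A_k$ alters $\nu$ by at most one, and it cannot increase $\nu$ if $\kappa<0$. Since $\beta>0$, (2.8) shows that the determinant keeps its sign if $\kappa>0$ and changes sign if $\kappa<0$. Thus $\nu(A_k)=\nu(A_{k-1})$ in the first case, and $\nu(A_k)=\nu(A_{k-1})-1$ in the second. $\square$

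## 3. Counting the eigenvalues above a point.

Condition (2.1) will come from a standard inequality for quadratic forms, whose proof we include.

**LEMMA 3.1.** *Let $w\in\mathbb C^n$ have independent standardized entries bounded by $L$. For $p\ge2$ and Hermitian $M$,*
$$\|w^*Mw-\operatorname{tr}M\|_p\le C_{p,L}(\operatorname{tr}M^2)^{1/2}.$$

PROOF. The variable $w^*Mw-\operatorname{tr}M$ is the sum of the martingale differences
$$d_i=M_{ii}(|w_i|^2-1)+2\operatorname{Re}\Big(\bar w_i\sum_{j<i}M_{ij}w_j\Big).$$
Lemma 1.2, applied to the inner sum, bounds $\|d_i\|_p^2$ by a constant times $\sum_{j\le i}|M_{ij}|^2$. A second application finishes the proof. $\square$

In what follows, $\sum_t$ runs over the positive eigenvalues of $T_n$, with multiplicity. Let $\psi_n(\tau)=z_{c_n,H_n}(-1/\tau)$, so that
$$\psi_n(\tau)=\tau\Big(1+\frac1N\sum_t\frac t{\tau-t}\Big),\qquad\psi_n'(\tau)=1-\frac1N\sum_t\frac{t^2}{(\tau-t)^2}.\tag{3.1}$$

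**LEMMA 3.2.** *Assume* (a)–(e). *Let $0<\delta<1$, and let $\tau_n$ be nonzero real numbers such that, for all large $n$, $\psi_n'(\tau_n)\ge\delta$ and $|\tau_n-t|\ge\delta$ for every positive eigenvalue $t$ of $T_n$. Suppose $x_n\equiv\psi_n(\tau_n)\to x>0$. Let $j_n$ be the number of eigenvalues of $T_n$ above $\tau_n$ if $\tau_n>0$, and let $j_n=N$ if $\tau_n<0$. Then almost surely*
$$\limsup_n\lambda_{j_n+1}^{B_n}\le x\le\liminf_n\lambda_{j_n}^{B_n}.\tag{3.2}$$

PROOF. Suppose first that $X_{11}$ is bounded. The matrix $B_n$ vanishes on the kernel of $T_n$, so we regard $T_n$, $T_n^{1/2}$ and $B_n$ as operators on the range of $T_n$. There the first two are invertible. (If $T_n=0$, then $\tau_n=x_n>0$ and $j_n=0$, and the count below is trivial.)

Let $y_k$ be the orthogonal projection onto this range of the $k$th column of $N^{-1/2}X_n$. By Lemma 3.1, these vectors satisfy (2.1) with a constant independent of $n$.

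Take $D=\tau_nT_n^{-1}-I$. The eigenvalues of $D^{-1}$ are $t/(\tau_n-t)$, so by (3.1)
$$\|D^{-1}\|\le\|T_n\|/\delta,\qquad\langle D^{-2}\rangle\le1-\delta,\qquad\kappa=x_n/\tau_n .$$
For large $n$, $\kappa$ is nonzero and has the sign of $\tau_n$. The matrix of Lemma 2.1 is
$$A=\tau_nT_n^{-1/2}\,(I-B_n/x_n)\,T_n^{-1/2}.$$

If $\tau_n>0$, then $\nu(D)=j_n$, and by Sylvester's law of inertia $\nu(A)$ is the number of eigenvalues of $B_n$ above $x_n$. If $\tau_n<0$, then $D$ is negative definite, and the eigenvalues of $B_n$ above $x_n$ correspond to the positive eigenvalues of $A$. In both cases Lemma 2.1 shows that, with probability $1-O(N^{-2})$, exactly $j_n$ eigenvalues of $B_n$ exceed $x_n$. The Borel–Cantelli lemma gives (3.2).

For general entries we truncate at a fixed level, as in Bai and Silverstein (1998). For a large integer $L$, let $\widehat X_{ij}$ be the standardization of $X_{ij}I_{[|X_{ij}|\le L]}$, and let $\widehat B_n$ be the corresponding matrix. Weyl's inequality for singular values and Lemma 1.3 give, almost surely,
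$$\limsup_n\max_{j\ge1}\Big|\big(\lambda_j^{B_n}\big)^{1/2}-\big(\lambda_j^{\widehat B_n}\big)^{1/2}\Big|\le2(1+\sqrt c)\,\sup_n\|T_n\|^{1/2}\,\|X_{11}-\widehat X_{11}\|_2 .$$
The right side tends to 0 as $L\to\infty$. Since (3.2) holds for $\widehat B_n$ for every large $L$, it holds for $B_n$. $\square$

## 4. Proof of Theorem 1.1(i).

We begin, as in BS (1999), with the shape of $z_{c,H}$ on the positive axis. For $m>0$,
$$m\,z_{c,H}(m)=-1+c\int\frac{tm}{1+tm}\,dH(t),\qquad m^2z_{c,H}'(m)=1-c\int\Big(\frac{tm}{1+tm}\Big)^2dH(t).\tag{4.1}$$
As $m$ runs from 0 to $\infty$, each integral increases from 0 to $1-H(0)$, strictly unless $H(0)=1$.

Let $x_*=\sup_{m>0}z_{c,H}(m)$. If $c[1-H(0)]\le1$, then $x_*\le0$. Also, letting $z$ tend to a real point in (1.1), we see that
$$x\notin\operatorname{supp}F^{c,H}\ \text{ and }\ m_{c,H}(x)>0\quad\Longrightarrow\quad x=z_{c,H}(m_{c,H}(x))\le x_*.\tag{4.2}$$

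Now assume $c[1-H(0)]>1$. By (4.1), $z_{c,H}$ has positive derivative up to a point $m_*$, and then decreases strictly to 0. Hence $x_*=z_{c,H}(m_*)>0$.

Take $m<m_*$ so close to $m_*$ that $z_{c,H}(m)>0$, and set $\tau_n=-1/m$. This point is at distance at least $1/m$ from the spectrum of $T_n$. The integrands in (4.1) are bounded and continuous on $[0,\infty)$, so
$$\psi_n(\tau_n)\to z_{c,H}(m)>0,\qquad\psi_n'(\tau_n)\to m^2z'_{c,H}(m)>0 .$$
Lemma 3.2 applies with $j_n=N$. Letting $m\uparrow m_*$ along a sequence, we get $\liminf_n\lambda_N^{B_n}\ge x_*$ almost surely.

On the other hand, $\lambda_N^{B_n}$ is the least eigenvalue of $\underline B_n$, so Lemma 1.1 gives $\limsup_n\lambda_N^{B_n}\le x_0$ almost surely. Finally, every $x<x_0$ has $m_{c,H}(x)>0$, so $x_0\le x_*$ by (4.2). Therefore $\lambda_N^{B_n}\to x_0=x_*$ almost surely. $\square$

## 5. Proof of Theorem 1.1(ii).

It remains to obtain the hypotheses of Lemma 3.2 from (f). This amounts to a uniform version of one direction of the description of the support in Silverstein and Choi (1995), and we prove it directly.

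Choose $0<\varepsilon<a/3$ such that $(a-3\varepsilon,b+3\varepsilon)$ is disjoint from the support of $F^{c_n,H_n}$ for all large $n$, and consider only such $n$. Write $m_n=m_{c_n,H_n}$ and $U=(a-2\varepsilon,b+2\varepsilon)$. For $x\in U$ we have $m_n'(x)=\int(\lambda-x)^{-2}dF^{c_n,H_n}(\lambda)$, so
$$m_n(x)^2\le m_n'(x)\le\varepsilon^{-2}.\tag{5.1}$$

The function $z_{c_n,H_n}$ is rational, with poles at 0 and at $-1/t$ for each positive eigenvalue $t$ of $T_n$. Let $z\to x\in U$ in the identity $z_{c_n,H_n}(m_n(z))=z$. The right side stays bounded, so $m_n(x)$ is not a pole. Thus $\tau_n(x)=-1/m_n(x)$ is smooth on $U$, and
$$\psi_n(\tau_n(x))=x.\tag{5.2}$$
Moreover, the interval $J_n=\tau_n(U)$ contains neither 0 nor any eigenvalue of $T_n$.

Let $x\in[a-\varepsilon,b+\varepsilon]$. By (5.1), $\tau_n'=m_n'/m_n^2\ge1$ on $U$, so
$$(\tau_n(x)-\varepsilon,\ \tau_n(x)+\varepsilon)\subset J_n.\tag{5.3}$$
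In particular, $\tau_n(x)$ is at distance at least $\varepsilon$ from the spectrum of $T_n$. From (3.1) and (5.2),
$$|x-\tau_n(x)|=\Big|\frac1N\sum_t\Big(t+\frac{t^2}{\tau_n(x)-t}\Big)\Big|\le c_n\big(\|T_n\|+\|T_n\|^2/\varepsilon\big),$$
so $\tau_n(x)$ is bounded in $n$. Differentiating (5.2) and using (5.1), we get
$$\psi_n'(\tau_n(x))=\frac{m_n(x)^2}{m_n'(x)}\ge\frac{\varepsilon^2}{\tau_n(x)^2},$$
which is bounded away from 0. Hence the sequence $\tau_n(x)$ satisfies the hypotheses of Lemma 3.2, with $x_n=x$.

We next identify $j_n$. By Lemma 1.1, $F^{c,H}$ gives no mass to $(a-3\varepsilon,b+3\varepsilon)$, and $m_n(x)\to m_{c,H}(x)$. This limit is nonzero because $\tau_n(x)$ is bounded.

If $m_{c,H}(b)$ were positive, (4.2) would give $0<b\le x_*$. This would force $c[1-H(0)]>1$ and then, by part (i), $[a,b]\subset[0,x_0]$, contrary to assumption. So $m_{c,H}(b)<0$.

It follows from this and (5.3) that, for large $n$,
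$$[-1/m_{c,H}(a),\,-1/m_{c,H}(b)]\subset J_n\subset(0,\infty).$$
Thus (1.2) holds with $i_n$ equal to the number of eigenvalues of $T_n$ to the right of $J_n$, and $j_n=i_n$ for every $x\in[a-\varepsilon,b+\varepsilon]$.

Applying Lemma 3.2 at $x=a-\varepsilon$ and at $x=b+\varepsilon$, we conclude that almost surely
$$\limsup_n\lambda_{i_n+1}^{B_n}\le a-\varepsilon\qquad\text{and}\qquad\liminf_n\lambda_{i_n}^{B_n}\ge b+\varepsilon .$$
This proves (ii). $\square$

REMARK. The theorem of Bai and Silverstein (1998) follows: under (a)–(f), with probability 1, $[a,b]$ contains no eigenvalue of $B_n$ for all large $n$. In the situation of (ii) this is immediate. In the remaining case $b<x_0$, because $b$ is outside the support of $F^{c,H}$. Then $\lambda_N^{B_n}\to x_0>b$ by (i), while $\lambda_{N+1}^{B_n}=0<a$.
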